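# Tight Load-Step Response Bounds for Read-Only Energy Routers with Bounded Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the grid-connected economic dispatch (ED) algorithm of Chen and Li, the power mismatch diffuses over an undirected network of intelligent control units (ICUs), and the energy router (ER) imports whatever reaches it. After a load increase this rule never overshoots, but it is slow. We determine how much faster another rule can be. We consider a single load increase at a fixed price. The ER only reads the accumulated sum of the reports of at most $M$ ICUs, with error at most $e^{-b}\le 1/24$. It does not know the network, and its overshoot must be bounded on all such networks. Let $\tau$ be the time in which the Chen–Li rule covers half of every load increase, and let $\Lambda=\min\{\tau,\ln(2M\tau)\}$. We prove that on **every** network the best possible response time has order
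$$\sqrt{\tau\Lambda}+\frac{\tau\Lambda}{\Lambda+b}.$$
The lower bound holds for nonlinear rules, and one linear rule attains it on all networks. For $M=1$ and exact readings the order is $\sqrt{\tau\ln\tau}$, whereas for $b=O(\ln\tau)$ the Chen–Li rule is already optimal up to a constant. The proof constructs a network of maximum degree three on which a small load increase exactly imitates a large one on any given slow network. It also shows that responding in $O(N)$ steps on a path of $N$ buses forces an overshoot $N^{\Omega(1)}$ on another network.

## I. Introduction

A grid-connected microgrid buys its shortfall from the distribution system through an ER. In a distributed scheme the ER has to infer this shortfall from the few ICUs that report to it. If it waits for the whole shortfall to be reported, the imbalance lasts a long time. If it acts on a prediction, it may order far too much power.

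Chen and Li [1] propose an incremental rule. The ICUs average their mismatch estimates, those adjacent to the ER hand their estimates over, and the ER adds up what it receives. They prove convergence to the optimal dispatch, and they motivate the rule by the large fluctuations caused by estimating the total mismatch in one shot. They do not quantify how much speed must be given up to avoid such fluctuations.

Several forms of acceleration are known. Zhang *et al.* [2], [3] use reset controllers for dispatch in storage networks. Sundaram and Hadjicostis [4] and Yuan *et al.* [5] recover a consensus value from finitely many exact local observations, and Yang *et al.* [6] apply this idea to power systems. Kokiopoulou and Frossard [7] use polynomial filters. To our knowledge, none of these works bounds the overshoot uniformly over unknown networks.

The known limits on acceleration concern the worst network in a class. Sarlette [8] treats linear iterations with given spectral bounds, and Scaman *et al.* [9] use graphs on which information has far to travel. The closest work to ours is probabilistic. Following Barlow and Perkins [10], Virág [11] shows that on suitable weighted graphs a random walk crosses distance $\ell$ in mean time of order $\ell^2/\ln\ell$. On such graphs, distance alone rules out a response faster than order $\sqrt{\tau\ln\tau}$. Distance gives no bound on a complete graph, and only $\sqrt\tau$ on a path.

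In this paper, we show that these special graphs limit the response on every network, if the ER only reads its reports, does not know the network, and must keep its overshoot bounded. Given a slow network, we construct a unit load increase on it and a small nonnegative load increase on a fixed fast network whose reports coincide for a long time. The ER cannot serve the first without overshooting on the second. Since the reports agree exactly, the argument covers nonlinear rules. It also covers momentum at the ICUs with common, network-independent coefficients.

The matching upper bound, which needs the load to stay constant after the increase, adapts Carne's Chebyshev expansion [12] in the form given by Sachdeva and Vishnoi [13]. The new parts are the imitation theorem, the lower bound on each individual network, and the sharp joint dependence on $\tau$, $M$ and $b$. The constants are not optimized.

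Section II gives the graph estimates and the dispatch model. Section III constructs the extrapolating router, and Section IV proves that its response time has optimal order. Section V works out two examples, and Section VI concludes.

*Notation*: $\mathbf 1$ is the all-ones vector and $e_i$ is the $i$th coordinate vector. Vector inequalities are entrywise. $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the largest absolute row sum of a matrix. For a signed measure, $\|\pi\|$ is its total variation.

## II. Problem Formulation and Preliminaries

### A. Graph Theory

A *network* $G$ consists of a finite undirected weighted graph with Laplacian $\mathcal L$, a nonempty proper subset of nodes called *gateways*, and a step size $\mu>0$ smaller than the reciprocal of the largest weighted degree. Every node has a path to a gateway. The other nodes are *interior*. We write $\mathcal N_M$ for the class of networks with at most $M$ gateways.

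Let $Q$ be the principal submatrix of $I-\mu\mathcal L$ on the interior nodes, and let $r=(I-Q)\mathbf 1$. The matrix $Q$ is symmetric and nonnegative, and its spectrum lies in $(-1,1)$ by [1, Lemma 1]. The entry $r_i$ is $\mu$ times the total weight between $i$ and the gateways. Hence $0\le r_i\le1$ and $\mathbf 1^Tr\le M$, so
$$\|r\|\le\sqrt M. \tag{1}$$

We use a bounded-degree version of the fast graphs of [10], [11]. Take integers $p,q\ge0$ with $h=p+q\ge1$, and put $w=2^q$ and $\ell=q+hw$. The *horn* with these parameters has layers $0,\dots,\ell$ of sizes
$$N_j=2^{p+j}\quad(0\le j\le q),\qquad N_j=2^{\,h-\lfloor (j-q)/w\rfloor}\quad(q\le j\le\ell).$$
Consecutive layers of equal size are joined by a perfect matching. Otherwise, each node of the smaller layer is joined to its own two nodes of the larger layer. Thus $E_j=\max\{N_{j-1},N_j\}$ edges join layers $j-1$ and $j$.

All weights are $1$, the gateways are the $2^p$ nodes of layer $0$, and $\mu=1/6$. The graph is connected because $N_\ell=1$. Its degrees are at most three because the layer sizes are unimodal.

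A vector that is constant on each interior layer is described by its layer totals $v\in\mathbb R^\ell$. On these totals $Q$ acts as the tridiagonal matrix $K$ with
$$K_{j-1,j}=\frac{E_j}{6N_j},\qquad K_{j+1,j}=\frac{E_{j+1}}{6N_j},\qquad K_{jj}=1-\frac{E_j+E_{j+1}}{6N_j},$$
where $E_{\ell+1}=0$. The functional $r^T$ becomes $\bar r^T$, where $\bar r=(I-K)^T\mathbf 1=\frac{E_1}{6N_1}e_1$. Conjugation by $\operatorname{diag}(\sqrt{N_j})$ makes $K$ symmetric. Put
$$\Gamma=(I-K)^{-1},\qquad m=\operatorname{tr}\Gamma,\qquad \rho=\frac1{180w^2}.$$

**Lemma 1.** *We have $\mathbf 1^T\Gamma e_\ell=m\le36hw^2$, and the spectrum of $K$ lies in $[0,1-\rho]$.*

*Proof*: Let $R_j=\sum_{l=1}^j1/E_l$. Multiplying by $I-K$ verifies that
$$\Gamma_{ji}=6N_jR_{\min\{i,j\}}.$$
In particular $\Gamma_{j\ell}=\Gamma_{jj}$, so $\mathbf 1^T\Gamma e_\ell=m$.

For $j\le q$ we have $R_j\le2^{-p}=w2^{-h}$. For $q<l\le j$, the numbers $E_l=N_{l-1}$ are powers of two that are at least $N_j$, and each value occurs at most $w$ times. Hence $R_j\le3w/N_j$ for all $j$, and $m\le18w\ell\le36hw^2$.

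For $i\le j$, the symmetrized matrix $\Gamma$ has entry $6\sqrt{N_iN_j}R_i$.

- If $i\ge q$, this entry is at most $18w\sqrt{N_j/N_i}$, and $N_j/N_i\le2^{1-(j-i)/w}$.
- If $i<q$, it is at most $6w\sqrt{N_j/2^h}$, and $N_j/2^h\le2^{2-(j-i)/w}$ because $q\le w$.

Every entry is therefore at most $26w\,2^{-|i-j|/(2w)}$. The row sums are at most $26w(1+4w/\ln2)\le180w^2$, so the eigenvalues of $K$ are at most $1-\rho$. They are nonnegative by Gershgorin's theorem, since $K_{jj}\ge1/2$ and the column sums of $K$ are at most $1$. ∎

Let $g_t=\bar r^TK^te_\ell$ be the outflow at step $t$ of a unit mass placed in the last layer. Then
$$g_t\ge0,\qquad g_t=0\ \ (t\le\ell-2),\qquad\sum_{t\ge0}g_t=1,\qquad\sum_{t\ge0}(t+1)g_t=m. \tag{2}$$
The spectral theorem for the symmetrized $K$ and the Cauchy–Schwarz inequality give a signed measure $\bar\pi$ on $[0,1-\rho]$ with
$$g_t=\int y^t\,d\bar\pi(y),\qquad\|\bar\pi\|\le\sqrt{N_1/N_\ell}\le e^h. \tag{3}$$

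The next lemma recovers the layer totals from the outflow. The polynomials in its proof are the classical ones of a birth-and-death chain.

**Lemma 2.** *For any reals $a_0,\dots,a_{\ell-1}$, there is a unique $v\in\mathbb R^\ell$ with $\bar r^TK^tv=a_t$ for $0\le t<\ell$. It is given by $v_j=\sum_tU_{j,t}a_t$, where the polynomial $U_j(x)=\sum_tU_{j,t}x^t$ has degree $j-1$ and satisfies*
$$\sum_t|U_{j,t}|\le\Gamma_{j\ell}\,e^m,\qquad|U_j'(x)|\le\Gamma_{j\ell}\,m\,e^{m(1-x)}\quad(x\le1). \tag{4}$$

*Proof*: Define $U_1=1/\bar r_1$ and
$$K_{j,j+1}U_{j+1}=(x-K_{jj})U_j-K_{j,j-1}U_{j-1},$$
omitting the last term for $j=1$. By induction, $\bar r^TU_j(K)=e_j^T$. This proves the formula for $v_j$. It also shows that the linear map $v\mapsto(a_t)_{t<\ell}$ is injective, hence bijective.

By (2), the vector $v=\Gamma e_\ell$ has $a_t=\sum_{s\ge t}g_s=1$ for all $t<\ell$. Thus $U_j(1)=\Gamma_{j\ell}$.

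The recurrence shows that $U_j$ is a multiple of the characteristic polynomial of the leading block of $K$ of order $j-1$. Consequently
$$U_j(x)=\Gamma_{j\ell}\prod_{l=1}^{j-1}\Big(1-\frac{1-x}{\zeta_l}\Big),$$
where the $\zeta_l$ are the eigenvalues of the corresponding block of $I-K$. Cauchy interlacing gives $0<\zeta_l\le1$ and $\sum_l1/\zeta_l\le m$.

The absolute coefficients of the $l$th factor sum to at most $2/\zeta_l\le e^{1/\zeta_l}$. For $x\le1$, this factor has absolute value at most $e^{(1-x)/\zeta_l}$ and derivative $1/\zeta_l$. Both bounds in (4) follow. ∎

### B. Economic Dispatch

In the grid-connected algorithm of [1, Section III], the ICUs learn the electricity price by leader-following consensus and set their generation accordingly. This part does not involve the loads. With $\Delta P(k)$ the vector of bus mismatches, the remaining part is
$$
\begin{aligned}
y(k+1)&=(I-\mu\mathcal L)\Delta\widehat P(k)+\Delta P(k+1)-\Delta P(k),\\
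\Delta\widehat P_i(k+1)&=\begin{cases}0,&i\text{ a gateway},\\ y_i(k+1),&i\text{ interior},\end{cases}
\end{aligned} \tag{5}
$$
$$P_{MG}(k+1)=P_{MG}(k)+\sum_{i\text{ a gateway}}y_i(k+1). \tag{6}$$
The gateways are the ICUs that report to the ER, and $P_{MG}$ is the exchanged power. We keep (5) and ask what can replace (6).

**Assumption 1.** The algorithm is at equilibrium before time $0$. At time $0$ the interior loads rise by a vector $d\ge0$, called a *step* of *size* $D=\mathbf 1^Td$. The loads do not change afterwards, and the price is fixed.

The generation then stays optimal, and the optimal exchange rises by $D$. An increase at a gateway would be reported at once, so we omit it. By (5), the ER receives $r^TQ^td$ at time $t+1$. The accumulated report is
$$S(k)=\sum_{t<k}r^TQ^td=D-\mathbf 1^TQ^kd. \tag{7}$$
Rule (6) raises the exchange by $S(k)$. Its worst coverage of a unit step at time $n$, and its half-coverage time, are
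$$\varphi_G(n)=1-\|Q^n\|_\infty,\qquad\tau=\tau(G)=\min\{n:\varphi_G(n)\ge1/2\}.$$

**Assumption 2.** The ER knows $M$ and a number $\eta\in[0,1/24]$, but not the network. It obtains readings $\widetilde S(t)$ with arbitrary errors $|\widetilde S(t)-S(t)|\le\eta$. It does not alter the variables of the ICUs.

A *router* is any rule that sets the increase $P(k)$ of the exchanged power as a function of $\widetilde S(1),\dots,\widetilde S(k)$. We measure power in units of the largest step to be handled.

A router has *overshoot factor* $A\ge1$ if
$$P(k)\le AD+1/4 \tag{8}$$
for all $k$, all networks in $\mathcal N_M$, all steps with $D\le1$ and all admissible readings. The additive term leaves room for reading errors.

Its *response time* $T(G)$ is the least $k\ge1$ at which $P(k)\ge1/2$ for every unit step on $G$ and all admissible readings. The Chen–Li rule $P(k)=\widetilde S(k)$ has $A=1$ and $T(G)\le2\tau$.

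Finally, put $b=\ln(1/\eta)$ and
$$\Lambda(n)=\min\{n,\ln(2Mn)\},\qquad\Lambda=\Lambda(\tau),\qquad F=\sqrt{\tau\Lambda}+\frac{\tau\Lambda}{\Lambda+b}. \tag{9}$$
The last term is zero if $\eta=0$. Note that $F\le2\tau$.

## III. An Extrapolating Router in Grid-Connected Mode

The router of this section predicts a later value of $S$ from the values already read. It rests on the following variant of [13, Theorem 3.2].

**Lemma 3.** *For integers $n\ge s\ge1$, there are reals $\alpha_0,\dots,\alpha_s$ with $\sum_j|\alpha_j|\le3^s$ such that, for every network in $\mathcal N_M$, every step and every integer $\kappa\ge1$,*
$$\Big|S(n\kappa)-\sum_{j=0}^s\alpha_jS(j\kappa)\Big|\le2\sqrt M\,n^2\kappa\,e^{-s^2/(2n)}D. \tag{10}$$
*The left side is zero if $n=s$.*

*Proof*: Let $\mathcal T_j$ be the Chebyshev polynomials, and let $Y$ be a sum of $n$ independent uniform signs. The identity $\cos^n\vartheta=\mathbb E\cos(Y\vartheta)$ says that $x^n=\mathbb E\,\mathcal T_{|Y|}(x)$. Define
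$$\alpha(x)=\sum_j\alpha_jx^j=\mathbb E\big[\mathcal T_{|Y|}(x)1_{\{|Y|\le s\}}\big]+\Pr(|Y|>s).$$
Then $\alpha(1)=1$, and $\alpha(x)=x^n$ if $n=s$. By the Chebyshev recurrence, the absolute coefficients of $\mathcal T_j$ sum to at most $3^j$. Hence $\sum_j|\alpha_j|\le3^s$.

On $[-1,1]$ we have $0\le1-\mathcal T_j(x)\le j^2(1-x)$ and $1-x^\kappa\le\kappa(1-x)$. Together with Hoeffding's bound $\Pr(|Y|>s)\le2e^{-s^2/(2n)}$, this gives
$$|\alpha(x^\kappa)-x^{n\kappa}|\le2n^2\kappa\,e^{-s^2/(2n)}(1-x).$$
By (7), the difference in (10) equals $r^T(I-Q)^{-1}\big(\alpha(Q^\kappa)-Q^{n\kappa}\big)d$. The claim follows from the symmetry of $Q$, (1) and $\|d\|\le D$. ∎

Fix a tolerance $\gamma\in(0,1/4]$ with $\eta\le\gamma/6$. Let $s_0=\lfloor\log_3(\gamma/(2\eta))\rfloor\ge1$, with $s_0=\infty$ if $\eta=0$. At time $k$ the ER computes
$$s=\min\{k,s_0\},\quad\kappa=\lfloor k/s\rfloor,\quad L_k=\ln\frac{4\sqrt Mk^4}{\gamma},\quad n=\max\Big\{s,\Big\lfloor\frac{s^2}{2L_k}\Big\rfloor\Big\}.$$
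With $\widetilde S(0)=0$ and the coefficients of Lemma 3, it sets
$$P(k)=\sum_{j=0}^s\alpha_j\widetilde S(j\kappa). \tag{11}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\eta\le\gamma/6$. There is $C_\gamma$, depending only on $\gamma$, such that for every $G\in\mathcal N_M$ and every step with $D\le1$, the router (11) satisfies*
$$-\gamma\le P(k)\le D+\gamma\quad(k\ge1),\qquad|P(k)-D|\le2\gamma\quad(k\ge C_\gamma F).$$
*In particular, for $\gamma=1/4$ it has overshoot factor $1$ and response time $O(F)$.*

*Proof*: The reading errors contribute at most $3^s\eta\le\gamma/2$ to (11). If $n>s$, then $s^2/(2n)\ge L_k$ and $n^2\kappa\le k^4$, so the right side of (10) is at most $\gamma/2$. In all cases,
$$|P(k)-S(n\kappa)|\le\gamma.$$
Since $0\le S\le D$, the first claim follows.

Let $\tau'=\lceil\log_2(1/\gamma)\rceil\tau$. By submultiplicativity $\|Q^{\tau'}\|_\infty\le\gamma$, so it remains to prove $n\kappa\ge\tau'$ for $k\ge C_\gamma F$. From $\kappa\ge k/(2s)$ and $n\ge\max\{s,s^2/(4L_k)\}$, we get
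$$n\kappa\ge\frac k2\max\Big\{1,\frac s{4L_k}\Big\}. \tag{12}$$
This settles $k\ge2\tau'$. It also settles the case $\Lambda=\tau$ for large $C_\gamma$, because then $F\ge\tau$.

In the remaining case, $\Lambda=\ln(2M\tau)$ and $k<2\tau'$. Hence $L_k\le C\Lambda$, where $C$ denotes a constant depending only on $\gamma$.

- If $s=k$, then (12) gives $n\kappa\ge k^2/(8C\Lambda)\ge C_\gamma^2\tau/(8C)$.
- If $s=s_0$, then $b\le(s_0+1)\ln3+\ln(2/\gamma)\le Cs_0$ after enlarging $C$. Now (12) gives
$$n\kappa\ge\frac{k(\Lambda+b)}{(2+8C^2)\Lambda}\ge\frac{C_\gamma\tau}{2+8C^2}.$$

Both bounds are at least $\tau'$ for large $C_\gamma$. ∎

*Remark 1*: If $\eta=0$, use the tolerance $\gamma_k=1/(4k)$ at time $k$ and divide (11) by $1+\gamma_k$. The error in (10) is proportional to $D$, so this router satisfies $P(k)\le D$ and $P(k)\to D$. Since $L_k=\ln(16\sqrt Mk^5)$, the same proof gives response time $O(F)$. Thus it keeps the exact convergence of [1] and has no overshoot at all.

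*Remark 2*: Theorem 1 needs Assumption 1. If loads may rise at arbitrary times, any nonnegative sequence of reports can be produced by increases at a gateway. Their total at time $k$ is $S(k)$, so (8) forces $P(k)\le AS(k)+1/4$ for exact readings.

## IV. Lower Bounds for Routers with Bounded Overshoot

The construction starts from the fact that two successive delays commute. Consider a particle that crosses a horn and then $G$, and another that crosses $G$ and then the horn. Their exit times have the same distribution. At an intermediate time, the first is likely to be in the slow network $G$, while the second is unlikely to be in the fast horn. Their distributions at that time give a large step on $G$ and a small step on the horn with nearly equal reports. The work lies in making the reports equal while keeping the small step nonnegative.

**Theorem 2.** *There are absolute constants $c_0\in(0,1]$ and $n_0$ with the following property. For all integers $M\ge1$ and $n\ge n_0$, there is a horn $H\in\mathcal N_M$ of depth $\ell\ge c_0\sqrt{n\Lambda(n)}$ such that, for every $G\in\mathcal N_M$ with $\varphi_G(n)\le1/2$, there are a unit step on $G$ and a step on $H$ of size*
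$$D'\le4\varphi_G(n)+1/n$$
*whose accumulated reports satisfy $S_G(k)=S_H(k)$ for all $k\le\ell$.*

*Proof*: **Step 1: choice of the horn.** Let $\nu=\lfloor n/3\rfloor$ and $B=\min\{m\sqrt M,e^m\}$. We choose $p$ and $q$ so that
$$2^p\le M,\qquad\ell\ge c_0\sqrt{n\Lambda(n)},\qquad2m\le\nu,\qquad\frac{16n^2Be^h}{\rho}\le e^{\nu\rho/2}. \tag{13}$$
Put $\theta=10^{-5}$ and $L=\ln(2Mn)$. Throughout this step $n$ exceeds a large absolute constant. In particular $\nu\ge n/4$, so $\nu\rho/2\ge n/(1440w^2)$.

Suppose first that $L\ge\theta n$. Take $q=0$ and $p=\lfloor\theta n/2\rfloor$. Then $w=1$, $\ell=h=p\ge\theta n/4$, and $2^p\le e^{\theta n}/(2n)\le M$. Lemma 1 gives $m\le18\theta n$, so $Be^h\le e^{19\theta n}$. Since $19\theta<1/1440$, (13) holds.

Suppose next that $L<\theta n$. Take $p=\lfloor\log_2M\rfloor$, and let $w=2^q$ be the largest power of two with $w^2\le\theta n/L$. Then
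$$h\le2L,\qquad m\le72\theta n,\qquad1/\rho\le n.$$
In the last inequality of (13), the left side is at most $16n^4\sqrt Me^{2L}\le e^{6L}$, and the right side is at least $e^{L/(1440\theta)}\ge e^{6L}$. Moreover,
$$4^h\ge2^pw^2\ge\frac M2\cdot\frac{\theta n}{4L}=\frac{\theta e^L}{16L}\ge e^{L/2}.$$
Thus $h\ge L/3$ and $\ell\ge hw\ge\sqrt{\theta nL}/6$. So (13) holds in both cases with $c_0=\theta/4$.

**Step 2: exchanging the two delays.** Let $Q$ and $r$ belong to $G$. Choose $i$ with $\mathbf 1^TQ^ne_i=1-\varphi_G(n)$, and put
$$z=\Big(\frac{I+Q}2\Big)^{\nu}e_i,\qquad f_t=r^TQ^tz\ge0.$$
The vector $z$ is a convex combination of the $Q^je_i$ with $j\le\nu$. Since $2\nu+1\le n$ and $Q$ does not increase mass,
$$\sum_{t\ge0}f_t\le1,\qquad\sum_{t\ge s}f_t=\mathbf 1^TQ^sz\ge1-\varphi_G(n)\ge\frac12\quad(0\le s\le\nu+1). \tag{14}$$
For $u\ge\nu$, define nonnegative steps on $G$ and on $H$, the latter by its layer totals:
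$$d^{(u)}=\sum_{s=0}^ug_sQ^{u-s}z,\qquad v^{(u)}=\sum_{s=0}^uf_sK^{u-s}e_\ell.$$
Their reports are
$$r^TQ^td^{(u)}=\sum_{s=0}^ug_sf_{u+t-s},\qquad\bar r^TK^tv^{(u)}=\sum_{s=t}^{u+t}g_sf_{u+t-s}.$$
For $t<\ell$, (2) allows the second sum to start at $s=0$. The second report then exceeds the first by
$$\delta_t^{(u)}=\sum_{a=0}^{t-1}g_{u+1+a}\,f_{t-1-a}. \tag{15}$$
By Lemma 2, there is $\chi^{(u)}\in\mathbb R^\ell$ whose reports are $\delta^{(u)}_t$ for $t<\ell$. Hence $d^{(u)}$ and $v^{(u)}-\chi^{(u)}$ have the same first $\ell$ reports.

**Step 3: size of the correction.** We claim that
$$|\chi_j^{(u)}|\le\Gamma_{j\ell}\,B\,e^{h-u\rho/2}. \tag{16}$$
By (3), (14) and (15), we have $0\le\delta_t^{(u)}\le e^{h-u\rho}$. The first bound of (4) then gives (16) with $e^m$ in place of $B$.

For the other bound, (1) and the spectral theorem give a signed measure $\pi$ on $[-1,1]$ with $\|\pi\|\le\sqrt M$ and
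$$f_t=\int x^t\Big(\frac{1+x}2\Big)^\nu d\pi(x).$$
Substituting this and (3) into (15) and applying Lemma 2, we obtain
$$\chi_j^{(u)}=\iint\Big(\frac{1+x}2\Big)^\nu y^{u+1}\,\frac{U_j(x)-U_j(y)}{x-y}\,d\pi(x)\,d\bar\pi(y),$$
where the quotient means $U_j'(x)$ if $x=y$. By (4) and the mean value theorem, the integrand has absolute value at most
$$\Gamma_{j\ell}\,m\,e^{(m-\nu/2)(1-x)}\,e^{(m-u)(1-y)}\le\Gamma_{j\ell}\,m\,e^{-u\rho/2}.$$
Here we used $2m\le\nu\le u$ and $1-y\ge\rho$. This gives (16) with $m\sqrt M$ in place of $B$, and proves the claim.

Since $1/(1-e^{-\rho/2})\le4/\rho$, (13) and (16) yield
$$\sum_{u\ge\nu}|\chi_j^{(u)}|\le\frac{\Gamma_{j\ell}}{4n^2}. \tag{17}$$

**Step 4: nonnegativity and size.** Take the weights $\omega_\nu=1+n^{-2}$ and $\omega_u=n^{-2}$ for $u>\nu$, and put
$$\bar d=\sum_{u\ge\nu}\omega_ud^{(u)},\qquad\bar v=\sum_{u\ge\nu}\omega_u\big(v^{(u)}-\chi^{(u)}\big).$$
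The series converge absolutely, by (17) and because $Q$ and $K$ have spectral radius below one. By Step 2, $\bar d$ and $\bar v$ have the same first $\ell$ reports.

Exchanging the order of summation and using (14), we get
$$\tfrac12\Gamma e_\ell\le\Big(\sum_{s\ge\nu}f_s\Big)\Gamma e_\ell\le\sum_{u\ge\nu}v^{(u)}\le\Gamma e_\ell. \tag{18}$$
The terms $v^{(u)}$ therefore contribute at least $\Gamma_{j\ell}/(2n^2)$ to $\bar v_j$. By (17) and $\omega_u\le2$, the corrections contribute at most this amount in absolute value. Hence $\bar v\ge0$.

By (14), $\mathbf 1^Tv^{(\nu)}\le\sum_{s\le\nu}f_s\le\varphi_G(n)$. Together with (17), (18), Lemma 1 and $m\le n/6$, this gives
$$\mathbf 1^T\bar v\le\varphi_G(n)+\frac{3m}{2n^2}\le\varphi_G(n)+\frac1{4n}.$$
Finally, (14), (2) and Markov's inequality give
$$\mathbf 1^T\bar d\ge\mathbf 1^Td^{(\nu)}\ge\frac12\sum_{s\le\nu}g_s\ge\frac12\Big(1-\frac m\nu\Big)\ge\frac14.$$
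Dividing $\bar d$ and $\bar v$ by $\mathbf 1^T\bar d$ produces the required steps. ∎

We can now prove the main lower bound.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. For each $A\ge1$ there is $c_A>0$, depending only on $A$, such that every router with overshoot factor $A$ satisfies*
$$T(G)\ge c_AF\qquad\text{for every }G\in\mathcal N_M.$$
*Hence the router (11) with $\gamma=1/4$ has a response time of optimal order on all these networks simultaneously.*

*Proof*: Since $T(G)\ge1$ and $F\le2\tau$, we may assume that $\tau$ exceeds a constant depending on $A$. Let $J=\lceil32A\rceil$ and $n=\lfloor(\tau-1)/J\rfloor$. Then $n\ge\max\{n_0,16A,\tau/(2J)\}$. By submultiplicativity,
$$(1-\varphi_G(n))^J\ge\|Q^{\tau-1}\|_\infty>1/2,$$
so $\varphi_G(n)\le1/J$.

Theorem 2 gives a unit step on $G$ and a step on $H$ of size
$$D'\le\frac1{8A}+\frac1{16A}<\frac1{4A}.$$
By (8), the readings $\widetilde S=S_H$ produce $P(k)<1/2$ for all $k$. Therefore $T(G)>k$ whenever these readings are also admissible for the step on $G$ up to time $k$, that is, whenever
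$$|S_G(t)-S_H(t)|\le\eta\quad\text{for all }t\le k. \tag{19}$$

Condition (19) holds for $k=\ell$. Since $\Lambda(x)/x$ is nonincreasing for $x\ge2$,
$$T(G)>\ell\ge c_0\frac n\tau\sqrt{\tau\Lambda}\ge\frac{c_0}{2J}\sqrt{\tau\Lambda}. \tag{20}$$
If $\eta=0$ or $\Lambda=\tau$, then $F\le2\sqrt{\tau\Lambda}$ and the proof is complete.

Otherwise $\Lambda=\ln(2M\tau)$. For $\ell<t\le\tau$, apply Lemma 3 to both networks with $(n,s,\kappa)=(t,\ell,1)$. The two predictions coincide, so
$$|S_G(t)-S_H(t)|\le4\sqrt M\tau^2e^{-\ell^2/(2t)}\le e^{2\Lambda-\ell^2/(2t)}.$$
This is at most $\eta$ if $t\le\ell^2/(4(\Lambda+b))$. By (19) and (20),
$$T(G)\ge\min\Big\{\tau,\frac{\ell^2}{4(\Lambda+b)}\Big\}\ge\frac{c_0^2}{16J^2}\cdot\frac{\tau\Lambda}{\Lambda+b}.$$
Averaging this bound with (20) proves the theorem. ∎

*Remark 3*: The Chen–Li rule has optimal order on every network if $b=O(\Lambda)$. Even with exact readings, it has optimal order among routers that, like (6), satisfy (8) for every number of gateways. To see this, apply Theorem 3 with $M\ge e^\tau$.

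*Remark 4*: The proof uses (8) on a single horn. It therefore applies even if the ER is told that the network is either $G$ or $H$. The requirement is a worst-case one, so it does not conflict with finite-time methods that are exact for generic initial states.

*Remark 5*: Momentum at the ICUs does not beat $\sqrt{\tau\Lambda}$. Suppose that (5) is replaced by
$$z(0)=d,\qquad z(k+1)=\sum_{j\le k}(\beta_{kj}I+\beta'_{kj}Q)z(j),$$
and that the ER receives $r^Tz(k)$ exactly at time $k+1$. Let the scalar coefficients depend only on $M$, $k$, $j$ and the reports so far. Then $z(k)$ is a polynomial in $Q$ of degree at most $k$ applied to $d$. By induction, the first $k$ reports are functions of $S(1),\dots,S(k)$. Such a scheme is thus a router with $\eta=0$, and Theorem 3 applies.

Momentum does reduce the precision needed. For $s=k$ and $\kappa=1$, the prediction in Lemma 3 equals $r^T\psi(Q)d$, where $\psi(x)=(1-\alpha(x))/(1-x)$ has degree below $k$ and $|\psi|\le k^2$ on $[-1,1]$. Its Chebyshev coefficients are at most $2k^2$ in absolute value. If the ICUs compute $z(j)=\mathcal T_j(Q)d$, errors in the reports are amplified by at most $2k^3$.

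## V. Examples

For $M=1$ and a fixed overshoot factor, Theorems 1 and 3 give three regimes as $\tau$ grows.

| Precision $b=\ln(1/\eta)$ | Optimal response time |
|---|---|
| $b\le\ln\tau$ | $\Theta(\tau)$ |
| $\ln\tau\le b\le\sqrt{\tau\ln\tau}$ | $\Theta(\tau\ln\tau/b)$ |
| $b\ge\sqrt{\tau\ln\tau}$ | $\Theta(\sqrt{\tau\ln\tau})$ |

### A. Complete communication graph

Take the complete graph on $N+1$ nodes with unit weights, one gateway and $\mu=1/(N+1)$. Then $S(k)=(1-(1-\mu)^k)D$, so $\tau=\Theta(N)$. An ER that knew the graph would recover $D$ from one exact reading. For an ER that does not know it and has bounded overshoot on $\mathcal N_1$, the optimal response time with exact readings is $\Theta(\sqrt{N\ln N})$. This is so although every bus is adjacent to the gateway.

### B. Path communication graph

Let $G_N$ be the path $0,1,\dots,N$ with unit weights, gateway $0$ and a fixed $\mu<1/2$. Here $\tau=\Theta(N^2)$, and information from the last bus arrives after $N$ steps. With $M=1$, exact readings and bounded overshoot, the optimal response time is $\Theta(N\sqrt{\ln N})$. The next theorem bounds the cost of removing the factor $\sqrt{\ln N}$.

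**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $N\ge n_0$. If a router with overshoot factor $A$ has finite response time $T$ on $G_N$, then $T\ge N$ and*
$$A\ge\frac1{36}\,N^{c_0^2N^2/(4T^2)}.$$
*In particular, $T=O(N)$ forces $A\ge N^{\Omega(1)}$.*

*Proof*: Before time $N$, a unit step at node $N$ has the same exact readings as the zero step. By (8), $T\ge N$.

Let $n=\lceil T^2/(c_0^2\ln N)\rceil$ and $X=N^2/(2n)$. Then $n\ge N$, $\Lambda(n)\ge\ln N$, and
$$\frac{c_0^2N^2\ln N}{4T^2}\le X\le\frac{\ln N}2.$$
It suffices to prove $A\ge e^X/36$. Since $A\ge1$, we may assume $e^X>36$.

The walk with transition matrix $I-\mu\mathcal L$, started at $N$ and stopped at $0$, is a lazy symmetric walk on $\mathbb Z$ folded at $N+1/2$. To reach $0$, the unfolded walk must move a distance of at least $N$. Hoeffding's maximal inequality gives $\varphi_{G_N}(n)\le2e^{-X}\le1/2$.

Theorem 2 now applies with $\ell\ge c_0\sqrt{n\ln N}\ge T$ and
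$$D'\le8e^{-X}+1/n\le9e^{-X}\le1.$$
The two steps have the same exact readings up to time $T$. Hence $1/2\le P(T)\le9Ae^{-X}+1/4$, which gives $A\ge e^X/36$. ∎

## VI. Conclusion

We have determined how far the incremental exchange rule of [1] can be accelerated after a single load increase, when the ER only reads the summed reports and must have bounded overshoot on unknown networks. On every network the optimal response time has the order (9). With logarithmic precision the original rule is optimal up to a constant. With exact readings and one gateway, the time falls from $\tau$ to order $\sqrt{\tau\ln\tau}$ and no further.

Two extensions remain open. An ER with a two-way link to a gateway, as in the two-mode algorithm of [1], could inject test signals to learn about the network. An ER with several gateways could also use their reports separately. The lower bounds here do not cover either ability.
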